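# Representation theorems for partial exchangeability with unknown groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

A judgement of $g$-fold partial exchangeability presupposes that the subject knows which variables belong to which group. We ask what is left of it when only the number of groups is known, for a countable sequence of variables with $k$ possible values. The gambles that are indifferent under every grouping are spanned by those that are antisymmetric in $g+1$ variables. We call indifference to them *para-exchangeability of order $g$*. A stationary probability model has this property exactly when almost every ergodic component has its finite marginals in the tensor powers of a space of dimension at most $g$. For $g=2$, this yields a de Finetti theorem, also for lower previsions: under stationarity, the indifference assessment forces a representation by two hidden groups. Without stationarity, a probability model of order two is a two-group model up to a change of finitely many variables, provided that almost surely no value occurs infinitely often with limiting frequency zero. In general, neither qualification can be omitted. For order three and $k\geq4$, both results on hidden groups fail: as many as $k$ groups can be needed.

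*Keywords:* Partial exchangeability; Indifferent gambles; Lower previsions; de Finetti's representation theorem; Hidden groups

## 1. Introduction

We want to find out what a judgement of partial exchangeability amounts to when the subject knows how many groups there are, but not which variable belongs to which group. We consider a countable sequence of variables with $k$ possible values, and look for representation theorems that produce the groups as well as the chances.

In de Finetti's $g$-fold partial exchangeability [1], the variables are divided into $g$ given groups, within each of which their order is irrelevant. De Bock et al. [2], building on Ref. [3], express this judgement by a linear space of gambles that the subject regards as equivalent to zero. Their formulation suggests our question. For $g\geq2$, no non-trivial permutation respects every grouping, so ignorance of the grouping seems to leave no symmetry at all. Linear spaces can be intersected, however, and if $g<k$, some non-zero gambles are indifferent whatever the grouping may be. We call indifference to these gambles para-exchangeability of order $g$. Order one is ordinary exchangeability. *Must a subject who makes this assessment behave as if there were $g$ hidden groups?*

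For stationary models, the answer is yes exactly when $g\leq2$ or $g\geq k$ (Theorem 4 and Proposition 6). A weaker representation, with a subspace in the place of the groups, holds for every $g$ (Theorem 3). Without stationarity, a probability model of order two still has two hidden groups, apart from finitely many exceptional variables, as long as no value keeps recurring with frequency zero (Theorem 8). We show that the exceptions and the proviso are both needed, and that order three has no such theorem, even with subspaces (Theorem 9).

The representation results for partial exchangeability that we know of take the grouping as given; see Refs. [1,2,4,5]. In form, ours are closest to those for mixtures of Markov chains, which also need stationarity [6] or recurrence [7]. The condition itself is familiar from quantum theory, and we borrow its name from there. It defines parabosons of order $g$, which can be described as bosons with a hidden $g$-valued label [8,9]. For probabilities, the corresponding algebra only provides *signed* combinations of partially exchangeable models. Our problem is whether the weights can be taken non-negative. To our knowledge, it has not been studied before.

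For finitely many variables, finding hidden labels is a non-negative factorisation problem [10]. Rank two is known to be special there [11,12], and we reuse that argument in Proposition 2. Non-negative $k\times k$ matrices of rank three can have unbounded non-negative rank [13], although never more than $\lceil6k/7\rceil$ [14]. These results start from a rank condition, which is non-linear and is destroyed by mixing. Our positive results derive such a condition from linear indifference assessments. Their proofs adapt the ergodic proof of de Finetti's theorem [15] and the martingale approach to absolute continuity [16]. The support argument for Proposition 6 is in the spirit of Hardy's paradox [17].

Section 2 recalls the models that we use, and Section 3 introduces para-exchangeability. Stationary sequences are treated in Section 4 and general ones in Section 5. Section 6 lists some remaining questions. All proofs, together with the lemmas they require, are gathered in Appendix A.

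## 2. Modelling countable sequences of variables

The variables $X_1,X_2,\dots$ take values in a finite set $\mathcal X$ of $k\geq2$ *categories*. A *gamble of finite structure* is a real function on $\mathcal X^{\mathbb N}$ that depends on finitely many of them. These gambles form a linear space $\overline{\mathcal G}$.

### 2.1. Desirability, indifference and lower previsions

We follow Ref. [2, Section 2]. A set $\mathcal D\subseteq\overline{\mathcal G}$ of desirable gambles is *coherent* if it is a convex cone that contains every non-zero non-negative gamble but not zero. It is *compatible* with a linear space $\mathcal I$ of indifferent gambles if $\mathcal D+\mathcal I\subseteq\mathcal D$.

A *coherent lower prevision* is a super-additive, positively homogeneous real functional with $\underline P(f)\geq\inf f$. It is compatible with $\mathcal I$ if it vanishes on $\mathcal I$. If $\mathcal D$ is coherent and compatible with $\mathcal I$, then so is $\underline P_{\mathcal D}(f):=\sup\{\alpha:f-\alpha\in\mathcal D\}$.

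The linear previsions on $\overline{\mathcal G}$ are the expectation operators of the Borel probability measures on $\mathcal X^{\mathbb N}$. We call them *laws*, and write $P(\cdot)$ for both probability and expectation. They form a compact set under pointwise convergence on $\overline{\mathcal G}$. A coherent $\underline P$ is the lower envelope of the set $\mathcal M(\underline P)$ of laws that dominate it [18, Section 3.3.3]. It is compatible with $\mathcal I$ if and only if all these laws are.

### 2.2. Notational conventions

Let $V:=\mathbb R^{\mathcal X}$, with unit vectors $e_x$ and simplex of mass functions $\Sigma$. For $v\in V$ and a function $\phi$ on $\mathcal X$, let $v(\phi):=\sum_xv(x)\phi(x)$.

For finite $J\subset\mathbb N$, a *tensor on $J$* is an element of $V^{\otimes J}$, that is, a real function on the set $\mathcal X^J$ of *words*. Its *mass* is the sum of its entries. It is *symmetric* if it is invariant under all permutations of $J$. The marginal mass function $P_J$ of a law is a tensor on $J$.

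For a permutation $\pi$ that moves finitely many indices, let $\pi^tf(x):=f(x_{\pi(1)},x_{\pi(2)},\dots)$. The shift $(x_1,x_2,\dots)\mapsto(x_2,x_3,\dots)$ is denoted by $\tau$. Finally, $\mathcal F_n$ is the σ-field generated by the $X_j$ with $j>n$, and $\mathcal T:=\bigcap_n\mathcal F_n$ consists of the *tail events*.

## 3. Partial exchangeability with unknown groups

### 3.1. Defining para-exchangeability

Let $G:=\{1,\dots,g\}$. A *grouping* is a sequence of labels $z\in G^{\mathbb N}$. Partial exchangeability with respect to $z$ is compatibility with

$$\mathcal I_z:=\operatorname{span}\{f-\pi^tf:\ f\in\overline{\mathcal G},\ z\circ\pi=z\}.$$

A subject who does not know $z$ is left with $\mathcal I_g:=\bigcap_z\mathcal I_z$.

To describe this space, let $\Lambda_g:=\Sigma^g\times G^{\mathbb N}$. With a gamble $f$ on $\mathcal X^J$, we associate the continuous function $\operatorname{Mn}(f)$ on $\Lambda_g$ given by

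$$\operatorname{Mn}(f|\theta,z):=\sum_{x\in\mathcal X^J}f(x)\prod_{j\in J}\theta_{z_j}(x_j).$$

For finite $K\subset\mathbb N$, let $\operatorname{alt}_Kf:=\sum_\pi\operatorname{sgn}(\pi)\,\pi^tf$, where $\pi$ runs over the permutations of $K$. Classical facts about the symmetric group give the following result.

**Proposition 1.** *$\mathcal I_g$ is the kernel of $\operatorname{Mn}$, and it is spanned by the gambles $\operatorname{alt}_Kf$ with $f\in\overline{\mathcal G}$ and $|K|=g+1$.*

Since $\operatorname{Mn}(f)$ involves finitely many labels, we would obtain the same space by admitting only groupings with $g$ infinite groups.

**Definition 1** *(Para-exchangeability).* A coherent set of desirable gambles, a coherent lower prevision or a law is *para-exchangeable of order $g$*, or briefly *of order $g$*, if it is compatible with $\mathcal I_g$.

**Running example.** We adapt the clinical trial of Ref. [2]. A drug is tested on men and women, with three possible outcomes $a$, $b$ and $c$, but the sex of the patients is not recorded. Among any three patients, two have the same sex. Interchanging these two turns the event $\{abc,bca,cab\}$ into $\{acb,cba,bac\}$, whichever two they are. Order two says precisely that the subject is indifferent between betting on these two events, for any three patients and contingent on any outcomes for finitely many others. □

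### 3.2. Hidden groups and rank

**Definition 2** *(Hidden groups).* A law $P$ is a *$g$-group law* if there is a Borel probability measure $\mu$ on $\Lambda_g$ such that $P(f)=\int\operatorname{Mn}(f)\,\mathrm d\mu$ for all $f\in\overline{\mathcal G}$.

The labels may depend on each other and on the chances in any way. The $g$-group laws form a compact convex set, and they are all of order $g$. Every law is a $k$-group law, because the outcomes can serve as their own labels.

**Definition 3** *(Rank).* A law $P$ is *carried by* a subspace $W\subseteq V$ if $P_J\in W^{\otimes J}$ for all finite $J$. Its *rank* is the least dimension of such a subspace.

Membership of $W^{\otimes J}$ can be checked one coordinate at a time. Hence $P$ is carried by $W$ if and only if

$$P(h\,e_{X_j})\in W\quad\text{for all }j\text{ and all }h\in\overline{\mathcal G}\text{ that do not depend on }X_j.\tag{1}$$

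The laws of rank at most $g$ form a closed set, because the subspaces of any fixed dimension form a compact space.

**Proposition 2.** *Every law of rank at most $g$ is of order $g$. If $g\leq2$, it is a $g$-group law.*

## 4. Stationary sequences

We call a model *stationary* if it is compatible with $\mathcal I^{st}:=\{f-f\circ\tau:f\in\overline{\mathcal G}\}$. For laws, this is the usual notion. A stationary law is a unique mixture of ergodic ones, called its *ergodic components*.

### 4.1. Representation theorems

**Theorem 3** *(Representation by subspaces). A stationary law is para-exchangeable of order $g$ if and only if almost all of its ergodic components have rank at most $g$. Consequently, a coherent lower prevision is stationary and of order $g$ if and only if it is a lower envelope of mixtures of ergodic laws of rank at most $g$.*

The laws of rank one are the i.i.d. laws, so for $g=1$ this is de Finetti's theorem. For $g=2$, the subspaces can be replaced by groups. We call a lower prevision on the continuous gambles on $\Lambda_g$ stationary if it is so with respect to the shift of the labels.

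**Theorem 4** *(Representation by hidden groups). Let $g\leq2$. A coherent lower prevision $\underline P$ on $\overline{\mathcal G}$ is stationary and para-exchangeable of order $g$ if and only if there is a stationary coherent lower prevision $\underline R$ on the continuous gambles on $\Lambda_g$ such that*

$$\underline P(f)=\underline R\big(\operatorname{Mn}(f)\big)\quad\text{for all }f\in\overline{\mathcal G}.$$

This has the same form as Ref. [2, Theorem 23], except that the grouping has moved from the hypothesis to the conclusion.

**Corollary 5.** *Let $g\leq2$. A coherent set of desirable gambles that is stationary and of order $g$ contains every $f\in\overline{\mathcal G}$ with $\min\operatorname{Mn}(f)>0$.*

**Running example.** Consider a second subject, who has never been told that the patients are of two kinds. If his beliefs are stationary, and if he accepts the indifferences described above, then his buying prices are exactly those of someone who is uncertain about two mass functions and about which one applies to each patient. □

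### 4.2. Three or more groups

**Proposition 6.** *For every $k\geq4$, there is a stationary law of rank three, and hence of order three, that is not a $g$-group law for any $g<k$.*

If a law equals $\underline R\circ\operatorname{Mn}$, then every linear prevision that dominates $\underline R$ represents it as a $g$-group law. The equivalence in Theorem 4 therefore fails whenever $3\leq g<k$. For $g\geq k$, it holds trivially.

## 5. General sequences

Exchangeability implies stationarity, but order two does not. We now drop this assumption, and state our results for laws. For a lower prevision of order $g$, they can be applied to the individual elements of $\mathcal M(\underline P)$.

### 5.1. Representation up to finitely many variables

A local version of Theorem 3 holds without further conditions.

**Proposition 7.** *If $P$ is of order $g$, then every limit point of the shifted laws $f\mapsto P(f\circ\tau^n)$ is a mixture of laws of rank at most $g$.*

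This concerns windows of fixed length only. To describe the whole sequence, we use a stronger notion.

**Definition 4** *(Finite modification).* A law $P$ is a *finite modification* of a law $Q$ if there are random sequences with laws $P$ and $Q$, on a common probability space, that almost surely differ in only finitely many positions.

By the exact coupling theorem [19,20], this happens if and only if $P$ and $Q$ agree on $\mathcal T$. We call a category *sparse* in a sequence if it occurs infinitely often while its relative frequency tends to zero. A law *has no sparse categories* if almost surely no category is sparse.

**Theorem 8** *(Order two). Every para-exchangeable law of order two that has no sparse categories is a finite modification of a two-group law.*

The proof gives a dichotomy. Conditionally on $\mathcal T$, such a law either has rank at most two, with no exceptional variables, or is a finite modification of an i.i.d. law.

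### 5.2. Sharpness

Theorem 8 allows exceptions, excludes sparse categories and stops at order two. Each of these restrictions is needed.

**Theorem 9** *(Sharpness).*

(i) *For $k\geq4$, some law of order two without sparse categories is not a mixture of two-fold partially exchangeable laws, even if finite groups are allowed.*

(ii) *For $k\geq3$, some law of order two is not a finite modification of any two-group law.*

(iii) *For $k\geq4$, there are a law $P$ of order three without sparse categories and a tail event $T$ such that $P(T)=1$, whereas $Q(T)=0$ for every law $Q$ of rank less than $k$.*

In particular, the law in (iii) is not a finite modification of any mixture of laws of rank less than $k$, nor of any $g$-group law with $g<k$.

## 6. Conclusions

When there are fewer groups than categories, part of a judgement of partial exchangeability survives ignorance of the grouping. For two groups, this part suffices to recover a hidden grouping: exactly for stationary models, and up to finitely many variables for laws without sparse categories. For three groups, it places no restriction on the number of hidden groups beyond the trivial one.

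We have not addressed finite sequences, where one would like error bounds, or infinite sets of categories. For sets of desirable gambles, Corollary 5 leaves open what happens when $\min\operatorname{Mn}(f)=0$, a case that matters for conditioning on events of probability zero.

## Appendix A. Proofs

We write $|\cdot|$ for the Euclidean norm on $V$. Recall that $v_1\wedge\dots\wedge v_r=0$ if and only if the vectors are linearly dependent. The coordinates of $e_{X_{j_0}}\wedge\dots\wedge e_{X_{j_g}}$ are antisymmetrised indicators of words. So, by Proposition 1, a law is of order $g$ if and only if

$$P\big(h\,e_{X_{j_0}}\wedge\dots\wedge e_{X_{j_g}}\big)=0\tag{A.1}$$

for all distinct $j_0,\dots,j_g$ and all $h\in\overline{\mathcal G}$ that do not depend on the corresponding variables.

A *probe beyond $n$* is a finite sum of $\mathcal F_n$-measurable terms $h\,e_{X_j}$, where $j>n$ and $h\in\overline{\mathcal G}$ does not depend on $X_j$. Let $W_P$ be the set of all $v\in V$ for which there are probes $D_n$ beyond $n$ with

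$$P(fD_n)\to P(f)\,v\quad\text{for all }f\in\overline{\mathcal G}.$$

This is a linear subspace. Convergence along a subsequence suffices, since a probe beyond $n$ is also beyond every smaller index.

**Proof of Proposition 1.** Let $f$ be a gamble on $\mathcal X^J$. If $f\in\mathcal I_z$, then clearly $\operatorname{Mn}(f|\cdot,z)=0$. Conversely, by Ref. [2, Propositions 10 and 14], this equality implies that $f$ is a linear combination of gambles $f'-\pi^tf'$ on $\mathcal X^J$, with $\pi$ a permutation of $J$ that preserves $z$. This proves the first claim.

Call a tensor on $J$ *$g$-symmetric* if it is invariant under permutations within the classes of some partition of $J$ into at most $g$ sets. We have also shown that if $f\in\mathcal I_g$, then $f$ is orthogonal to all such tensors.

If $|K|=g+1$, every $z$ gives the same label to two indices in $K$. Their transposition changes the sign of $\operatorname{alt}_Kf$, so $\operatorname{alt}_Kf\in\mathcal I_z$.

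For the reverse inclusion, let $U$ be the common kernel in $V^{\otimes J}$ of the self-adjoint operators $\operatorname{alt}_K$, with $K\subseteq J$ and $|K|=g+1$. It suffices to show that $U$ is spanned by $g$-symmetric tensors. Being permutation invariant, $U$ is a direct sum of Specht modules [21]. If the diagram of a summand had more than $g$ rows, the summand would contain a non-zero vector that is antisymmetric in $g+1$ indices of the first column. This is impossible in $U$. So each diagram has at most $g$ rows. A Specht module is generated by a vector that is invariant under permutations within rows, and the claim follows. □

**Proof of Proposition 2.** The space $W^{\otimes J}$ is spanned by products of basis vectors of $W$. If $\dim W\leq g$, any $g+1$ factors of such a product include two equal ones. This gives the first claim.

A law of rank one is i.i.d. If the rank is two, Eq. (1) shows that the smallest carrying subspace $W$ is spanned by non-negative vectors. So $W\cap\Sigma$ is a segment with distinct endpoints $\theta_1$ and $\theta_2$. Since the segment cannot be prolonged, there are categories $x_1$ and $x_2$ with $\theta_2(x_1)=0<\theta_1(x_1)$ and $\theta_1(x_2)=0<\theta_2(x_2)$.

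Expand $P_J=\sum_{z\in\{1,2\}^J}c_J(z)\bigotimes_j\theta_{z_j}$. Evaluation in the word $(x_{z_j})_{j\in J}$ shows that $c_J(z)\geq0$. The expansions are unique, so the $c_J$ are consistent mass functions. They define the required law for the labels. □

**Proof of Theorem 3.** Sufficiency follows from Proposition 2. For necessity, Lemma 10 allows us to assume that $P$ is ergodic. If $h$ does not depend on $X_j$, then

$$D_n:=\frac1n\sum_{t=n+1}^{2n}(h\,e_{X_j})\circ\tau^t$$

is a probe beyond $n$. By the mean ergodic theorem, it converges in $L^1$ to $P(h\,e_{X_j})$. By Eq. (1), $P$ is therefore carried by $W_P$, and $\dim W_P\leq g$ by Lemma 11. For lower previsions, apply this to each element of $\mathcal M(\underline P)$. □

**Lemma 10.** *Let $P$ be of order $g$, and let $P^\omega$ be its regular conditional law given either $\mathcal T$ or the shift-invariant events. Then almost every $P^\omega$ is of order $g$. In the first case, almost every $P^\omega$ is also trivial on $\mathcal T$.*

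**Proof.** Shift-invariant events are tail events. A tail event $T$ can be approximated in probability by events of finite structure that do not involve $K$. Hence $P(\mathbb I_T\operatorname{alt}_Kf)=0$ for $|K|=g+1$. As $\mathcal I_g$ has countable dimension, the first claim follows.

The second claim is standard. Let $f$ be an indicator of finite structure, and $u_n$ a version of $P(f|\mathcal F_n)$. Since $\mathcal F_n\supseteq\mathcal T$ is countably generated, $u_n$ is a version of $P^\omega(f|\mathcal F_n)$ for almost all $\omega$. By backward martingale convergence, $\limsup u_n$ is then a version of $P^\omega(f|\mathcal T)$. This fixed $\mathcal T$-measurable function is $P^\omega$-almost surely constant for almost all $\omega$. There are only countably many $f$ to consider. □

**Lemma 11.** *Let $P$ be of order $g$, let $0\leq r\leq g+1$ and let $v_1,\dots,v_r\in W_P$. Then*

$$P\big(h\,e_{X_{j_r}}\wedge\dots\wedge e_{X_{j_g}}\big)\wedge v_1\wedge\dots\wedge v_r=0$$

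*for all distinct $j_r,\dots,j_g$ and all $h\in\overline{\mathcal G}$ that do not depend on the corresponding variables. In particular, $\dim W_P\leq g$.*

**Proof.** The case $r=0$ is Eq. (A.1). Assume the claim for some $r\leq g$, and let $D_n$ be probes for $v_{r+1}$. For large $n$, we can apply the claim to each term of $D_n$, which gives

$$P\big(h\,D_n\wedge e_{X_{j_{r+1}}}\wedge\dots\wedge e_{X_{j_g}}\big)\wedge v_1\wedge\dots\wedge v_r=0.$$

Letting $n\to\infty$ proves the claim for $r+1$. For the dimension bound, take $r=g+1$ and $h=1$. □

**Proof of Theorem 4.** For sufficiency, note that $\operatorname{Mn}$ vanishes on $\mathcal I_g$ and that $\operatorname{Mn}(f\circ\tau|\theta,z)=\operatorname{Mn}(f|\theta,\tau z)$.

For necessity, let $P\in\mathcal M(\underline P)$. By Theorem 3 and Proposition 2, $P$ is a mixture of $g$-group laws, and hence a $g$-group law. If $\mu$ represents $P$, then so do its shifts, by stationarity. Any weak limit point of their Cesàro averages is shift invariant and represents $P$. Choose such a measure for each $P$, and let $\underline R$ be their lower envelope. □

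**Proof of Corollary 5.** Theorem 4 gives $\underline P_{\mathcal D}(f)\geq\min\operatorname{Mn}(f)>0$, so $f\in\mathcal D$. □

**Proof of Proposition 6.** Take $\mathcal X=\{1,\dots,k\}$, and let $W\subseteq V$ consist of the polynomials of degree at most two. Put $c:=(k-1)!$ and $n:=3c(k-1)$. For $a\in\mathcal X$, define

$$s_a(y):=\frac{y-a}{2(y-a)+1},\qquad f_a(x):=\Big(c-\sum_{j=1}^ns_a(x_j)\Big)\prod_{j=1}^n\big(2(x_j-a)+1\big).$$

The function $f_a$ is affine in each variable, so $f_a^2\in W^{\otimes n}$. Let $B_a$ be the mass function proportional to $f_a^2$. Its support contains the constant word $a^n$.

We claim that every product set that contains $a^n$ and lies in this support has a factor equal to $\{a\}$. Otherwise, choose an element $b_j\neq a$ in each factor. Some value $b$ is chosen at least $3c$ times. The number $c/s_a(b)=2c+c/(b-a)$ is an integer between $c$ and $3c$. Putting $b$ in that many of these positions, and $a$ everywhere else, gives a zero of $f_a$ in the product set. This proves the claim.

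Let $R$ be the law of independent consecutive blocks of length $L:=kn$, each with mass function $B:=B_1\otimes\dots\otimes B_k$. Let $P$ be the average of its shifts by $0,\dots,L-1$. Then $P$ is stationary and carried by $W$. Let $E$ be the event that all blocks lie in the support of $B$, and that infinitely many equal the word $w:=1^n2^n\cdots k^n$. Then $P(E)\geq R(E)/L=1/L$.

If $P$ is a $g$-group law, some product law $\bigotimes_j\theta_{z_j}$ gives $E$ positive probability. Under this law, the blocks are independent and have only finitely many different distributions. Those that are used infinitely often must be concentrated on the support of $B$, and one of them must give $w$ positive probability. Its support is a product set. By the claim, every $e_a$ occurs among $\theta_1,\dots,\theta_g$, so $g\geq k$. By Proposition 2, the rank of $P$ is then exactly three. □

**Proof of Proposition 7.** First let $P$ be trivial on $\mathcal T$. Applying Lemma 12 to the probes $(h\,e_{X_j})\circ\tau^n$ shows that every limit point of the shifted laws is carried by $W_P$. By Lemma 11, it has rank at most $g$.

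For general $P$, fix $f\in\overline{\mathcal G}$, and let $c$ be the minimum of $Q(f)$ over the compact set of laws $Q$ of rank at most $g$. By Lemma 10 and the first part, $\liminf_nP^\omega(f\circ\tau^n)\geq c$ almost surely. Fatou's lemma gives the same inequality for $P$. By the separation theorem, every limit point lies in the closed convex hull of this compact set, and is therefore a mixture of its elements. □

**Lemma 12.** *Let $P$ be trivial on $\mathcal T$. If the random vectors $D_n$ are $\mathcal F_n$-measurable and bounded in $L^2$, then $P(fD_n)-P(f)P(D_n)\to0$ for all $f\in\overline{\mathcal G}$.*

**Proof.** The norm of the difference is at most $\|P(f|\mathcal F_n)-P(f)\|_2\,\|D_n\|_2$. The first factor tends to zero by backward martingale convergence. □

**Proof of Theorem 8.** Suppose first that $P$ is trivial on $\mathcal T$ and has rank greater than two. Let $\theta\in\Sigma$ be a limit point of $P(e_{X_j})$. We show that $P$ agrees on $\mathcal T$ with the i.i.d. law $\theta^{\mathbb N}$. By Lemma 12, $\theta\in W_P$. Lemma 11 therefore gives

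$$P(h\,e_{X_i}\wedge e_{X_j})\wedge\theta=0\tag{A.2}$$

whenever $i\neq j$ and $h$ depends on neither variable.

*Step 1: the predictions approach $\theta$.* Given $n$, define for $j>n$

$$p_j:=P(e_{X_j}|X_{n+1},\dots,X_{j-1}),\qquad d_j:=p_j-\theta,$$

with $p_j:=\theta$ after null histories. Let $A_n$ be the event that $\sum_{j>n}|d_j|^2\leq1$. We claim that $P(A_n)\to1$.

If not, there are $\epsilon>0$ and infinitely many $n$ such that $P(\sum_{n<j\leq m}|d_j|^2>1)>\epsilon$ for some $m=m(n)$. The following sums run over $n<j\leq m$. Let $b_j$ be the indicator of $\sum_{n<l<j}|d_l|^2\leq1$. Since $|d_j|^2\leq2$, the sum $\sum b_j|d_j|^2$ is at most $3$, and its expectation exceeds $\epsilon$. Along a subsequence, one fixed category $x$ therefore satisfies $P(\sum b_jd_j(x)^2)>\epsilon/k$. Put $h_j:=b_jd_j(x)$ and

$$D_n:=\sum h_j(e_{X_j}-\theta)=\sum h_j(e_{X_j}-p_j)+\sum h_jd_j.$$

The first sum on the right consists of martingale differences and has second moment at most $3$. The second has norm at most $3$. So $D_n$ is bounded in $L^2$. The coordinates of $P(D_n)$ sum to zero, and its $x$-coordinate exceeds $\epsilon/k$. Along a further subsequence, $P(D_n)$ thus converges to some $u\notin\mathbb R\theta$.

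If $h$ does not depend on $X_i$, Eq. (A.2) gives $P(h\,e_{X_i}\wedge D_n)\wedge\theta=0$ for large $n$. By Lemma 12, $P(h\,e_{X_i})\wedge u\wedge\theta=0$. So $P$ is carried by $\operatorname{span}\{u,\theta\}$, contrary to our assumption.

*Step 2: comparison with $\theta^{\mathbb N}$.* On $A_n$, we have $p_j\to\theta$. By Step 1 and the strong law for bounded martingale differences, the relative frequencies converge to $\theta$ almost surely. As there are no sparse categories, those with $\theta(x)=0$ occur only finitely often. We can therefore fix $n$ such that

$$C:=A_n\cap\{\theta(X_j)>0\text{ for all }j>n\}$$

has positive probability.

Let $\xi_j:=d_j(X_j)/\theta(X_j)$ if $\theta(X_j)>0$, and $\xi_j:=0$ otherwise. Let $1/c$ be the least positive entry of $\theta$. Given $X_{n+1},\dots,X_{j-1}$, the mean of $\xi_j$ is

$$\sum_{\theta(x)>0}d_j(x)+\sum_{\theta(x)>0}\frac{d_j(x)^2}{\theta(x)}\leq c|d_j|^2,$$

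because the first sum is non-positive. Its variance is at most $c^2|d_j|^2$. A martingale converges almost surely where its conditional variances are summable. Hence the partial sums of the $\xi_j$ are almost surely bounded above on $C$, and so are the likelihood ratios

$$L_m:=\prod_{n<j\leq m}\frac{p_j(X_j)}{\theta(X_j)}\leq\exp\sum_{n<j\leq m}\xi_j.$$

Choose $M$ such that $C':=C\cap\{\sup_mL_m\leq M\}$ has positive probability. Then $P(F\cap C')\leq M\theta^{\mathbb N}(F)$ for all $F\in\mathcal F_n$ of finite structure, and therefore for all $F\in\mathcal F_n$. A tail event with $\theta^{\mathbb N}(F)=0$ thus has $P(F)<1$, and so $P(F)=0$. By Kolmogorov's zero–one law, the two laws agree on $\mathcal T$.

*Step 3: general $P$.* By Lemma 10, almost every conditional law $P^\omega$ given $\mathcal T$ is of order two and trivial on $\mathcal T$. Almost every one also has no sparse categories. Let $Q^\omega:=P^\omega$ if its rank is at most two, and otherwise let $Q^\omega$ be the i.i.d. law found above. This choice is measurable, because the rank condition is closed and $\theta=\lim_n\frac1n\sum_{j\leq n}P^\omega(e_{X_j})$. By Proposition 2, $\int Q^\omega\,\mathrm dP(\omega)$ is a two-group law. It agrees with $P$ on $\mathcal T$. □

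**Proof of Theorem 9(i).** Fix distinct categories $a,b,c,d$. Let $E(x,y):=1$ if $x$ and $y$ are distinct elements of $\{a,b,c\}$, and $E(x,y):=0$ otherwise. Let $P$ have density proportional to

$$q:=E(X_1,X_2)-E(X_1,X_2)E(X_1,X_3)E(X_2,X_3)\geq0$$

with respect to the uniform i.i.d. law. The first term is invariant under the permutations that preserve $\{1,2\}$, and the second under those that preserve $\{1,2,3\}$. So $P$ is of order two. Its limiting frequencies are uniform.

If $P$ were a mixture of two-fold partially exchangeable laws, some component $Q$ would have uniform limiting frequencies, satisfy $Q(q=0)=0$ and give the initial word $abd$ positive probability. Since $q$ vanishes in $dba$ and $adb$, the indices $1$ and $2$ lie in one group and $3$ in the other.

If the first group is infinite, de Finetti's theorem gives $Q(X_1=X_2=a)>0$. If it is finite, then given $X_1=a$ and $X_2=b$, the second group is exchangeable with uniform limiting frequencies. It is then i.i.d. uniform, and $abc$ has positive probability. Both conclusions contradict $Q(q=0)=0$. □

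**Proof of Theorem 9(ii).** We use three categories only, called $+1$, $-1$ and $*$, and construct the tensors required by Lemma 13 below.

*Step 1: a family of tensors.* For a real function $F$ on $\{\pm1\}^J$, let $\partial_jF$ be half the difference between its values at $x_j=1$ and at $x_j=-1$. Let $\partial_A:=\prod_{j\in A}\partial_j$. The tensor $[F]_\ell$ assigns the value $2^{\ell-|J|}\partial_AF(x)$ to the word with stars on $A$ and signs $x$ elsewhere if $|A|=\ell$, and zero to all other words. Its mass is $\sum_{|A|=\ell}\mathbb E\,\partial_AF$, where $\mathbb E$ refers to independent fair signs.

If $F=\prod_{j\in D}x_j$, then $[F]_\ell$ is invariant under permutations within $D$ and within $J\setminus D$. By linearity, every $[F]_\ell$ is annihilated by $\operatorname{alt}_K$ for $|K|=3$. Moreover, for $|A|=\ell$, the operator $\partial_A$ maps the elementary symmetric polynomial of degree $\ell+r$ to that of degree $r$ in the remaining variables. So we can make $\partial_AF$ equal to any prescribed symmetric function of the remaining signs, simultaneously for all such $A$.

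*Step 2: adding a block.* We start with $J=\emptyset$, $F=1$ and $\ell=0$. Suppose that $R_{t-1}=[F]_\ell\geq0$ has been constructed on $J$. Adding a large multiple of the elementary symmetric polynomial of degree $\ell-1$ leaves $[F]_\ell$ unchanged. We may therefore assume that $[F]_{\ell-1}\geq0$, where $[F]_{-1}:=0$.

Arrange the new block in rows $0,\dots,m$, each indexed by $\mathbb Z/N\mathbb Z$. With $\bar x_i$ the mean of row $i$, let

$$H:=\frac1{m+1}\Big(\sum_i\prod_{i'\neq i}\bar x_{i'}+N^{-m}\sum_{l_0+\dots+l_m=0}\ \prod_ix_{il_i}\Big).$$

Then $B_t:=[H]_m$ is the mass function of the following experiment. Choose a row $i$, and positions $l_0,\dots,l_m$ with sum zero, uniformly at random. Put a star in position $l_{i'}$ of each row $i'\neq i$. Put $+1$ in position $l_i$ of row $i$, which we call the *check position*, and fair signs everywhere else. The stars determine the check position.

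The tensor $[H]_{m+1}$ is non-negative with mass $1/(m+1)$, and higher differences of $H$ vanish. With $\ell':=\ell+m$, we find that

$$[FH]_{\ell'}=R_{t-1}\otimes B_t+[F]_{\ell-1}\otimes[H]_{m+1}+\sum_{r=1}^m[F]_{\ell+r}\otimes[H]_{m-r}.\tag{A.3}$$

Fix $m\geq1$ so large that the middle term has mass at most $2^{-t-1}$. We will construct a function $\Gamma$ such that $[\Gamma]_{\ell'}$ dominates the absolute value of the last sum, and has mass tending to zero as $N\to\infty$. For large $N$, the tensor $R_t:=[FH+\Gamma]_{\ell'}$ then meets the requirements of Lemma 13. From here on, constants may depend on $F$, $\ell$ and $m$, but not on $N$.

*Step 3: bounding the last sum.* Let $\mathcal Y$ consist of the $O(N)$ functions $\pm\bar x_i$ and $\pm Y_{I,b}$, where $I$ is a set of at least two rows, $b\in\mathbb Z/N\mathbb Z$ and

$$Y_{I,b}:=N^{1-|I|}\sum_{\sum_{i\in I}l_i=b}\ \prod_{i\in I}x_{il_i}.$$

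They are bounded by one. Let $A$ be a set of fewer than $m$ positions in the block. If two of them share a row, then $\partial_AH=0$. Otherwise, with $I$ the set of rows that $A$ misses and a suitable $b$,

$$\partial_AH=\frac{N^{-|A|}}{m+1}\Big(\sum_{i\in I}\prod_{i'\in I\setminus\{i\}}\bar x_{i'}+Y_{I,b}\Big).$$

So $|\partial_AH|\leq2N^{-|A|}\max_{Y\in\mathcal Y}Y$. With $\lambda:=N^{1/10}$, we also have

$$\max_{Y\in\mathcal Y}Y\leq N^{-1/20}+e^{-N^{1/20}}\sum_{Y\in\mathcal Y}e^{\lambda Y}.$$

Now let $A$ range over sets of $\ell'$ positions, old or new. If $a$ of them are new, then for $\Gamma_0:=\exp(\sum_{j\in J}x_j+\sum_i\bar x_i)$, the difference $\partial_A\Gamma_0$ lies between two positive constant multiples of $N^{-a}$. Hence $[\Gamma_0]_{\ell'}$ has mass $O(1)$.

It therefore suffices to find, for each $Y\in\mathcal Y$, a function $\Gamma_Y$ such that $\partial_A\Gamma_Y\geq e^{\lambda Y}$ for all $A$, and such that $[\Gamma_Y]_{\ell'}$ has mass $N^{O(1)}$. We can then let $\Gamma$ be a constant multiple of $N^{-1/20}\Gamma_0+e^{-N^{1/20}}\sum_Y\Gamma_Y$.

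*Step 4: constructing $\Gamma_Y$.* Let $\zeta:=\mathrm iN^{-3/5}$ if $Y=-Y_{I,b}$ with $|I|=2$, and $\zeta:=N^{-3/5}$ otherwise. Put $\Phi:=\zeta\sum_jx_j+\lambda Y$, where $j$ runs over all positions. The difference $\partial_Ae^\Phi$ is the average, over $x_A\in[-1,1]^A$, of the ordinary mixed derivative

$$e^\Phi\sum_{\mathcal P}\prod_{D\in\mathcal P}\Phi_D.$$

Here $\mathcal P$ runs over the partitions of $A$, and the subscript $D$ denotes a mixed derivative.

First derivatives of $Y$ are bounded by $1/N$. For $Y=\pm Y_{I,b}$, we have $|Y_D|\leq N^{-|D|}$ if $|D|<|I|$, and $|Y_D|\leq N^{1-|D|}$ if $|D|=|I|$. All other higher derivatives vanish. Consequently, uniformly on the cube, the quotient $\Phi_D/\zeta^{|D|}$ is

- $1+o(1)$ if $|D|=1$;
- $0$ or $N^{3/10}$ if $|D|=|I|=2$, by the choice of $\zeta$;
- $o(1)$ in all other cases, and exactly zero in those cases if $|I|=2$.

So $\zeta^{-\ell'}\sum_{\mathcal P}\prod_D\Phi_D$ has argument $o(1)$ and modulus between $1-o(1)$ and $N^{O(1)}$.

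Let $S_A:=\sum_{j\notin A}x_j$. Where $|S_A|\leq N^{0.58}$, we have $e^\Phi=(1+o(1))e^{\lambda Y(x)}$ throughout the averaging. For large $N$, the function $\Gamma':=2\operatorname{Re}(\zeta^{-\ell'}e^\Phi)$ thus satisfies $\partial_A\Gamma'\geq e^{\lambda Y}$ there. Everywhere, $|\partial_A\Gamma'|\leq N^ce^{\lambda Y+|\zeta S_A|}$ for some constant $c>0$. By Step 1, there is a function $\Gamma''$ with

$$\partial_A\Gamma''=2N^ce^{\lambda+|\zeta S_A|}\,\mathbb I\{|S_A|>N^{0.58}\}.$$

Then $\Gamma_Y:=\Gamma'+\Gamma''$ satisfies the required inequality everywhere.

The function $Y$ has mean zero and changes by at most $2/N$ when one sign changes. By the Azuma–Hoeffding bounds, $\mathbb Ee^{2\lambda Y}$ and $\mathbb Ee^{2|\zeta S_A|}$ are $O(1)$, and $|S_A|>N^{0.58}$ has probability at most $2\exp(-c'N^{0.16})$ for some $c'>0$. Since $\lambda=N^{0.1}$, the Cauchy–Schwarz inequality gives the required bound on the mass.

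*Step 5: conclusion.* Let $E_t$ consist of the words in the support of $B_t$ that contain a $-1$. For large $N$, its complement has $B_t$-probability at most $2^{-t}$. Lemma 13 provides a law $P$ of order two and a tail event $T$ with $P(T)=1$.

Suppose that a product law $Q=\bigotimes_j\theta_{z_j}$ with two groups has $Q(T)>0$. By the second Borel–Cantelli lemma, block $t$ lies in $E_t$ with $Q$-probability tending to one. A position with star probability $p\in(0,1)$ would bound this probability by $\max\{p,1-p\}$, because $E_t$ fixes the number of stars. So in all late blocks, the stars are deterministic, and one of the two mass functions is $e_*$. The check position is then deterministic too, so the other mass function is $e_{+1}$. But then $-1$ never occurs, a contradiction. Hence every two-group law gives $T$ probability zero. □

**Lemma 13.** *Divide $\mathbb N$ into consecutive finite blocks. Let $B_t$ be a real tensor of mass one on block $t$, and let $E_t$ be a set of words with $\sum_{x\notin E_t}|B_t(x)|\leq2^{-t}$. Let $R_0:=1$, and let $R_t$ be a non-negative tensor on the first $t$ blocks that is annihilated by all $\operatorname{alt}_K$ with $|K|=g+1$. Assume that $R_t-R_{t-1}\otimes B_t$ is non-negative with mass at most $2^{-t}$. Then some law of order $g$ gives probability one to the tail event*

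$$T:=\{\text{block }t\text{ lies in }E_t\text{ for all but finitely many }t\}.$$

**Proof.** Summing $R_t$ over block $t$ gives $R_{t-1}$ plus a non-negative tensor of mass at most $2^{-t}$. On every finite index set, the marginals of the $R_t$ therefore increase to a limit. The limits are consistent, and define a measure with total mass in $[1,2]$ that vanishes on $\mathcal I_g$. The event that block $t$ is not in $E_t$ has measure at most $2\cdot2^{-t}+\sum_{u\geq t}2^{-u}$. Normalise, and apply the Borel–Cantelli lemma. □

**Proof of Theorem 9(iii).** Let $\upsilon$ be the uniform mass function. Choose $d\in V$ with distinct non-zero entries that sum to zero, and let $W_0:=\operatorname{span}\{\upsilon,d\}$. Choose distinct small numbers $c_1,\dots,c_k$ such that the mass functions $\theta_r:=\upsilon+c_rd$ are strictly positive. By Cauchy's determinant formula, the matrix with entries $1/\theta_r(x)$ is invertible. So the vectors $d^2/\theta_r$, defined entrywise, span $V$.

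For $\theta=\theta_r$, let $s$ be the positive multiple of $d/\theta$ with $\theta(s^2)=1$. Note that $\theta(s)=0$. For a word $x$ of length $n$, let $\nu$ be its vector of relative frequencies, and let $S:=n^{-1/2}\sum_js(x_j)$. For each fixed integer $l$, Taylor expansion gives, uniformly in $x$,

$$Z_l:=\prod_{j=1}^n\Big(1+\frac{\mathrm il\,s(x_j)}{\sqrt n}\Big)=\exp\Big(\mathrm ilS+\frac{l^2}2\nu(s^2)+O(n^{-1/2})\Big).\tag{A.4}$$

Call the word *$(r,\epsilon)$-good* if $|\nu-\theta_r|\leq\epsilon$ and $|e^{\mathrm iS}-1|\leq\epsilon$.

*Step 1: the blocks.* We claim that for all $r$ and $\epsilon>0$, and all large $n$, there is a symmetric $B\in W_0^{\otimes n}$ of mass one with two properties. Its negative part $B^-$ has mass at most $\epsilon$, and the sum of $|B(x)|$ over the words that are not good is at most $\epsilon$.

Let $F(y)=\sum_{|l|\leq m}a_le^{\mathrm ily}$ be the multiple of $\cos^{2m}(y/2)$ with standard normal expectation one. Then $a_l=a_{-l}$ is real and $\sum a_le^{-l^2/2}=1$. For large $m$, the set $\{|e^{\mathrm iy}-1|>\epsilon\}$ contributes less than $\epsilon$ to this expectation. Put

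$$q:=\sum_la_le^{-l^2/2}Z_l,\qquad B:=q\cdot\theta^{\otimes n}.$$

Each $Z_l\cdot\theta^{\otimes n}$ is the tensor power of $\theta$ plus an imaginary multiple of $d$. So $B$ is real and symmetric, lies in $W_0^{\otimes n}$ and has mass one. By Eq. (A.4) and the law of large numbers, $q-F(S)\to0$ in $L^1(\theta^{\otimes n})$. The claim now follows from $F\geq0$ and the central limit theorem.

*Step 2: the law.* Given $R_{t-1}\geq0$ on the first $t-1$ blocks, let $U_{t-1}$ be the uniform mass function on these blocks. Choose $M_t\geq1$ with $R_{t-1}\leq M_tU_{t-1}$. Apply Step 1 with $r\equiv t\pmod k$, $\epsilon=2^{-t}/M_t$ and $n\geq t$. Call the resulting tensor $B_t$, and let $E_t$ be the set of good words. Define

$$R_t:=R_{t-1}\otimes B_t+M_tU_{t-1}\otimes B_t^-.$$

This is non-negative, by the choice of $M_t$. By induction, $R_t$ is a sum of terms that are each a product of a symmetric tensor on at most one block and a tensor over $W_0$ on the remaining positions. Of any four positions, either two lie in that block or three lie outside it. In both cases, antisymmetrisation annihilates the term.

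Lemma 13 now gives a law $P$ of order three with $P(T)=1$. On $T$, the frequency of every category in all late blocks is bounded away from zero, so no category is sparse.

*Step 3: the rank.* Let $Q$ be carried by $W$, with $Q(T)>0$. We must show that $W=V$. Conditioning on a tail event preserves Eq. (1), by the approximation used for Lemma 10. So we may assume that $Q(T)=1$.

Fix $r$, and consider a block of length $n$ with $t\equiv r\pmod k$. Let $\phi$ be a real function on $\mathcal X$ that is orthogonal to $W$, with $\max|\phi|<1$. For any complex function $\psi$, the expectation $Q(\prod_j\psi(X_j))$ over this block is unchanged when $\phi$ is added to $\psi$. We use this twice, together with $|a+\mathrm ib|\leq a+b^2/(2a)$ for $a>0$:

$$\begin{aligned}|Q(Z_1)|&\leq Q\Big(\prod_j\Big[1+\phi+\frac{s^2}{2n(1+\phi)}\Big](X_j)\Big)\\&=Q\Big(\prod_j\Big[1+\frac{s^2}{2n(1+\phi)}\Big](X_j)\Big)\leq Q\Big(\exp\Big[\frac12\nu\Big(\frac{s^2}{1+\phi}\Big)\Big]\Big).\end{aligned}$$

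Along these blocks, $\nu\to\theta_r$ and, by Eq. (A.4), $Z_1\to e^{1/2}$, both $Q$-almost surely. Bounded convergence gives

$$\theta_r(s^2)=1\leq\theta_r\Big(\frac{s^2}{1+\phi}\Big).$$

So the right-hand side has a local minimum at $\phi=0$ in $W^\perp$. Its derivative vanishes there, which means that $\theta_r(s^2\phi)=0$ for all $\phi\in W^\perp$. Hence $d^2/\theta_r\in W$. This holds for every $r$, so $W=V$. □

## References

[1] B. de Finetti, Sur la condition d'équivalence partielle, Actualités Scientifiques et Industrielles 739, Hermann, Paris, 1938, pp. 5–18.

[2] J. De Bock, A. Van Camp, M.A. Diniz, G. de Cooman, Representation theorems for partially exchangeable random variables, Fuzzy Sets Syst. 284 (2016) 1–30.

[3] G. de Cooman, E. Quaeghebeur, Exchangeability and sets of desirable gambles, Int. J. Approx. Reason. 53 (2012) 363–395.

[4] P. Leonetti, Finite partially exchangeable laws are signed mixtures of product laws, arXiv:1603.08442.

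[5] S. Fortini, S. Petrone, P. Sporysheva, On a notion of partially conditionally identically distributed sequences, arXiv:1608.00471.

[6] D. Freedman, Mixtures of Markov processes, Ann. Math. Stat. 33 (1962) 114–118.

[7] P. Diaconis, D. Freedman, de Finetti's theorem for Markov chains, Ann. Probab. 8 (1980) 115–130.

[8] H.S. Green, A generalized method of field quantization, Phys. Rev. 90 (1953) 270–273.

[9] K. Drühl, R. Haag, J.E. Roberts, On parastatistics, Commun. Math. Phys. 18 (1970) 204–226.

[10] B. Vanluyten, J.C. Willems, B. De Moor, Matrix factorization and stochastic state representations, in: Proceedings of the 45th IEEE Conference on Decision and Control, 2006.

[11] J.E. Cohen, U.G. Rothblum, Nonnegative ranks, decompositions, and factorizations of nonnegative matrices, Linear Algebra Appl. 190 (1993) 149–168.

[12] E.S. Allman, J.A. Rhodes, B. Sturmfels, P. Zwiernik, Tensors of nonnegative rank two, Linear Algebra Appl. 473 (2015) 37–53.

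[13] L.B. Beasley, T.J. Laffey, Real rank versus nonnegative rank, Linear Algebra Appl. 431 (2009) 2330–2335.

[14] Y. Shitov, An upper bound for nonnegative rank, J. Comb. Theory A 122 (2014) 126–132.

[15] O. Kallenberg, Probabilistic Symmetries and Invariance Principles, Springer, New York, 2005.

[16] Yu.M. Kabanov, R.Sh. Liptser, A.N. Shiryaev, On the question of absolute continuity and singularity of probability measures, Math. USSR Sb. 33 (1977) 203–221.

[17] L. Hardy, Nonlocality for two particles without inequalities for almost all entangled states, Phys. Rev. Lett. 71 (1993) 1665–1668.

[18] P. Walley, Statistical Reasoning with Imprecise Probabilities, Chapman and Hall, London, 1991.

[19] S. Goldstein, Maximal coupling, Z. Wahrscheinlichkeitstheor. Verw. Geb. 46 (1979) 193–204.

[20] H. Thorisson, Coupling, Stationarity, and Regeneration, Springer, New York, 2000.

[21] G.D. James, The Representation Theory of the Symmetric Groups, Lect. Notes Math., vol. 682, Springer, Berlin, 1978.
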